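# A short proof of the reducibility theorem for weak linear bilevel programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng, Zhang, Zhang and Lu attached a jointly constrained bilinear program to a weak linear bilevel programming (WLBP) problem. Under nonemptiness and compactness assumptions, they proved that it can be solved through two disjoint bilinear programs. We derive their theorem from one inequality, obtained by adding two constraints. The proof needs no duality, no vertex argument and no separate treatment of a zero multiplier. It assumes only that the follower has an optimal reaction to every decision of the leader, and it shows that one fixed program of the two always suffices. Under the original assumptions, we also recover the equivalence with the WLBP problem and the existence of solutions, using linear programming duality once.

**Keywords:** Bilevel programming; Pessimistic solution; Bilinear programming; Reducibility

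**MSC:** 90C26; 90C30

## 1. Introduction

In a bilevel program, a leader makes a decision and a follower reacts by solving an optimization problem. If several reactions are optimal and the leader plans for the worst of them, the program is called weak or pessimistic. With linear data, it is a weak linear bilevel programming (WLBP) problem.

Several methods are available for this problem. Refs. [1,11] used penalty functions, and Ref. [10] used vertex enumeration. Zheng, Zhang, Zhang and Lu [12] converted the problem into a jointly constrained bilinear program. Their main result [12, Theorems 4.1 and 4.2], which we call the *reducibility theorem*, solves that program through two disjoint bilinear programs without penalty parameters. The proof divides by a multiplier $u\ge0$. The possibility $u=0$ leads to a splitting of the feasible regions, and the argument takes five lemmas and three cases.

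Another line of work starts with Zeng [9], who gave the leader a copy of the follower's variable; see also [4] and the short proof in [5, Proposition 3.1]. Stein and Zemkoho [8] combined such a copy with Wolfe duality. For linear data [8, Section 4.3], their reformulation is essentially the second disjoint program of [12]. Thus it is already known that a single program of this kind can represent the WLBP problem. One can also deduce the reducibility theorem along this route, by using strong duality to identify both bilinear programs with the bilevel problem.

This paper compares the bilinear programs directly. Its contributions are the following.

(i) We prove the reducibility theorem in a few lines and without duality. We add an optimal reaction of the follower before rescaling, so that the divisor is $1+u$, which never vanishes.

(ii) The proof requires only that the follower's problem have a solution for each decision of the leader. Under this assumption, the first alternative in [12, Theorem 4.1] always holds.

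Rescaling a homogenized linear system is a classical device [2], and so is the fact that the solutions of such a system form a convex cone [6, Section 8]. We claim only their use in the proof below.

Section 2 fixes the notation, and Section 3 introduces the assumptions and the jointly constrained program. Section 4 proves the reducibility theorem. Section 5 gives examples and a comparison with earlier arguments, and Section 6 concludes.

## 2. Formulation and basic definitions

### 2.1 Linear and bilinear programming problems

A bilinear program has two blocks of variables, and its objective is affine in either block when the other is fixed. It is *disjoint* if no constraint involves both blocks, and *jointly constrained* otherwise. A solution always means a global solution.

We record two textbook facts [7, Chapters 7 and 8]. Neither is used for the reducibility theorem itself.

**(LP1)** If $\max\{q^\top z: Mz\le r,\ z\ge0\}$ has a solution, then so does $\min\{r^\top\lambda: M^\top\lambda\ge q,\ \lambda\ge0\}$, and the optimal values agree.

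**(LP2)** An affine function that is bounded below on a nonempty polyhedron containing no line attains its minimum at one of the finitely many vertices.

### 2.2 WLBP problem

Let $X\subset\mathbb R^n$, $c\in\mathbb R^n$, $d_1,d_2\in\mathbb R^m$, $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$ and $b\in\mathbb R^p$.

**Definition 2.1.** The follower's feasible set, the follower's reaction set and the constraint region are

$$Y(x):=\{y\ge0: By\le b-Ax\},\qquad \Psi(x):=\operatorname*{arg\,min}_{y\in Y(x)}d_2^\top y,$$

$$W:=\{(x,y):x\in X,\ y\in Y(x)\}.$$

The WLBP problem is

$$\min_{x\in X}\varphi(x),\qquad \varphi(x):=c^\top x+\sup_{y\in\Psi(x)}d_1^\top y. \tag{1}$$

**Definition 2.2.** A *pessimistic solution* of (1) is a pair $(x,y)$ such that $x$ minimizes $\varphi$ on $X$ and $y$ maximizes $d_1^\top y$ on $\Psi(x)$.

## 3. Duality transformation

The assumptions of [12] are:

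**(A1)** The sets $Y(x)$, $x\in X$, are nonempty and lie in a common compact set.

**(A2)** $X$ is a nonempty polytope.

For the reducibility theorem we need only:

**(A0)** $\Psi(x)\neq\varnothing$ for every $x\in X$.

Assumption (A1) implies (A0), since a linear function attains its minimum on a nonempty compact set.

Put

$$U:=\{(u,v)\in\mathbb R\times\mathbb R^p: u\ge0,\ v\ge0,\ ud_2+B^\top v\ge d_1\},$$

$$f(x,u,v,w):=c^\top x+(b-Ax)^\top v+d_2^\top w.$$

The jointly constrained program, numbered (8) in [12], is

$$\min_{\Omega}f,\qquad \Omega:=\{(x,u,v,w): x\in X,\ (u,v)\in U,\ w\ge0,\ Bw\le u(b-Ax)\}. \tag{2}$$

The next lemma is the usual dual formula for $\varphi$ (compare [8]). It is used only in Theorem 4.3, to return to problem (1).

**Lemma 3.1.** *Assume (A1), and let $x\in X$ and $y\in\Psi(x)$. Then $\varphi(x)$ is finite and*

$$\varphi(x)=\min_{(u,v)\in U}f(x,u,v,uy),$$

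*where the minimum is attained.*

**Proof.** The set $\Psi(x)=\{z\ge0: d_2^\top z\le d_2^\top y,\ Bz\le b-Ax\}$ is nonempty and compact. By (LP1),

$$\max_{z\in\Psi(x)}d_1^\top z=\min_{(u,v)\in U}\big[u\,d_2^\top y+(b-Ax)^\top v\big].$$

Add $c^\top x$ to both sides. ∎

## 4. Reduction of (2) to a disjoint bilinear programming problem

Put $g(x,u,v,y):=f(x,u,v,uy)$. The two disjoint programs, numbered (9) and (10) in [12], are

$$\min_D f,\qquad D:=\{(x,u,v,w)\in\Omega: u=0\}, \tag{3}$$

$$\min_E g,\qquad E:=\{(x,u,v,y): (x,y)\in W,\ (u,v)\in U\}. \tag{4}$$

As in [12], multiplying the constraints of $Y(x)$ by $u\ge0$ gives

$$(x,u,v,y)\in E\ \Longrightarrow\ (x,u,v,uy)\in\Omega. \tag{5}$$

The following lemma leads back from $\Omega$ to $E$.

**Lemma 4.1.** *If $(x,u,v,w)\in\Omega$ and $y\in\Psi(x)$, then $(x,u,v,y)\in E$ and*

$$g(x,u,v,y)\le f(x,u,v,w).$$

**Proof.** Membership in $E$ holds by definition. Adding $By\le b-Ax$ and $Bw\le u(b-Ax)$ shows that the nonnegative vector $(y+w)/(1+u)$ lies in $Y(x)$. Since $y$ is optimal for the follower,

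$$(1+u)\,d_2^\top y\le d_2^\top(y+w).$$

Hence $u\,d_2^\top y\le d_2^\top w$, which is the required inequality. ∎

**Theorem 4.1.** *Assume (A0). If $(x',u',v',y')$ solves (4), then $s':=(x',u',v',u'y')$ solves (2).*

**Proof.** By (5), $s'\in\Omega$. Given $(x,u,v,w)\in\Omega$, choose $y\in\Psi(x)$. Optimality in (4) and Lemma 4.1 give

$$f(s')=g(x',u',v',y')\le g(x,u,v,y)\le f(x,u,v,w).\qquad ∎$$

Theorem 4.1 of [12] asserts, under (A1) and (A2), that either $s'$ or a solution of (3) solves (2). It is therefore contained in the theorem just proved. Its detailed form [12, Theorem 4.2] follows at once.

**Theorem 4.2.** *Assume (A0), which holds in particular under (A1) and (A2). Let $(x',u',v',y')$ solve (4), and let $s'$ be as above.*

1. *If $u'=0$, then (3) has a solution, and every solution of (3) solves (2).*
2. *If $u'>0$ and (3) has no solution, then $s'$ solves (2).*
3. *If $u'>0$ and $s^*$ solves (3), then any minimizer of $f$ on $\{s',s^*\}$ solves (2).*

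**Proof.** By Theorem 4.1, $s'$ minimizes $f$ on $\Omega$. So on any subset of $\Omega$ containing $s'$, the minimum of $f$ is attained and every minimizer solves (2). Apply this to $D$, $\{s'\}$ and $\{s',s^*\}$, respectively. ∎

This proves the reducibility theorem in full. To make the whole reduction self-contained, we also prove the known facts that the programs represent (1) and that (4) has a solution. The vertex argument is the standard one for bilinear programs; see [3].

**Theorem 4.3.** *Assume (A1) and (A2).*

1. *For every $x\in X$,*

$$\varphi(x)=\min_{(u,v,w):\,(x,u,v,w)\in\Omega}f(x,u,v,w)=\min_{(u,v,y):\,(x,u,v,y)\in E}g(x,u,v,y).$$

   *Hence (1), (2) and (4) have the same optimal value and the same optimal decisions $x$.*

2. *Problem (4) has a solution for which $(x,y)$ is a vertex of $W$ and $(u,v)$ is a vertex of $U$. Moreover, (2) has a solution and (1) has a pessimistic solution.*

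**Proof.** 1) Fix $x\in X$ and $\bar y\in\Psi(x)$. Whenever $(x,u,v,w)\in\Omega$, Lemmas 3.1 and 4.1 give

$$\varphi(x)\le g(x,u,v,\bar y)\le f(x,u,v,w).$$

By (5), it follows that $\varphi(x)\le g(x,u,v,y)$ whenever $(x,u,v,y)\in E$. Let $(\bar u,\bar v)$ attain the minimum in Lemma 3.1 for $\bar y$. Then the two lower bounds are attained at $(x,\bar u,\bar v,\bar u\bar y)\in\Omega$ and $(x,\bar u,\bar v,\bar y)\in E$.

2) By (A1) and (A2), $W$ is a nonempty polytope. The polyhedron $U$ is nonempty by Lemma 3.1, and it contains no line because it lies in the nonnegative orthant.

Start from any point of $E$. With $(u,v)$ fixed, (LP2) lets us move $(x,y)$ to a vertex of $W$ without increasing $g$. With this vertex fixed, $g$ is affine in $(u,v)$ and is bounded below on $U$ by $\varphi(x)$. So we can next move $(u,v)$ to a vertex of $U$ without increasing $g$. The best of the finitely many pairs of vertices therefore solves (4).

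Theorem 4.1 now gives a solution of (2). By part 1, its component $x'$ minimizes $\varphi$ on $X$. Maximizing $d_1^\top y$ on the nonempty compact set $\Psi(x')$ completes $x'$ to a pessimistic solution. ∎

## 5. Examples and comparison

### 5.1 Two examples

The first example shows that (3), unlike (4), is not sufficient alone.

**Example 1.** Let $n=m=p=1$, $X=[0,1]$, $A=-2$, $B=1$, $b=0$, $c=-1$ and $d_1=d_2=1$. Then

$$Y(x)=[0,2x],\qquad \Psi(x)=\{0\},\qquad \varphi(x)=-x.$$

Also $U=\{(u,v)\ge0:u+v\ge1\}$ and $f=-x+2xv+w$. The point $(1,1,0,0)$ solves both (2) and (4), with value $-1$. On $D$ we have $w=0$ and $v\ge1$, so $f=x(2v-1)$. Thus (3) has value $0$ and selects $x=0$, the leader's worst decision.

The second example shows that (A0) cannot simply be omitted.

**Example 2.** Keep these data but take $X=[-1,1]$, so that $Y(x)=\varnothing$ for $x<0$. Problem (4) is unchanged and has a solution. However, $(-1,0,v,0)\in D$ for all $v\ge1$, and $f=1-2v$ at these points. Hence neither (2) nor (3) has a solution.

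### 5.2 Comparison with earlier arguments

Table 1 lists what each route needs to reach the reducibility theorem. The middle row describes the deduction mentioned in Section 1, in which (2) and (4) are separately identified with (1).

**Table 1.** Ingredients of the proofs.

| Route | Strong duality | Other ingredients |
|---|---|---|
| Proof in [12] | Used for feasibility and solvability of the disjoint programs | Splitting at $u=0$; attainment in concave minimization; three cases |
| Deduction from [8,9] and [12, Section 3] | Once to reach (4) and twice to reach (2) | Exactness of Zeng's reformulation |
| Lemma 4.1 and Theorem 4.1 | Not used | Comparison of $y$ with $(y+w)/(1+u)$ |

If the passage to problem (1) and the existence of solutions are included, our argument uses strong duality exactly once, in Lemma 3.1.

## 6. Conclusions

When the follower always has an optimal reaction $y$, replacing $w$ by $uy$ preserves feasibility in the jointly constrained program (2) and does not increase its objective. The reducibility theorem of [12] follows from this observation, and the auxiliary program (3) is not needed. Under (A1) and (A2), a pessimistic solution is obtained by solving the disjoint program (4) and then choosing a worst optimal reaction of the follower.
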